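# What Second Order Corrections Are Worth: Sharp Worst-Case Rates for Strongly Convex Minimax Problems with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The feasible sequential quadratic programming (SQP) method of Panier and Tits corrects each step by evaluating the objectives at an auxiliary point. We determine how much such evaluations can contribute in the worst case. Consider deterministic methods that obtain, per iteration, the gradients of all $l$ objectives at one point, their values at $s$ further points, and a bounded number of exact Hessians of the Lagrangian. The feasible set is convex and known, and the dimension is unrestricted. The objectives are strongly convex with a fixed condition number. They are either quadratic, or have Lipschitz Hessians and the start is close enough to the solution. For fixed $s$, large $l$ and $\ln l\le N\le\sqrt l$, the smallest relative error that can be guaranteed after $N$ iterations is

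$$\Big(\Theta\big(\tfrac{\ln l}{N}\big)\Big)^{(1/2-2^{-s-2})N}.$$

One correction thus raises the exponent from $1/4$ to $3/8$. The lower bound holds arbitrarily close to the solution, on problems satisfying the assumptions of Panier and Tits. The upper bound is attained by a feasible descent method.

## 1. Introduction.

A designer who must balance many specifications, while meeting others without compromise, is often led to the problem

$$(P)\qquad \min_{x\in X} f(x),\qquad f(x)=\max\{f_1(x),\dots,f_l(x)\}.$$

Panier and Tits [1] proposed an SQP method for $(P)$ whose iterates satisfy

$$x_k\in X,\qquad f(x_{k+1})\le f(x_k), \tag{0}$$

together with a two-step superlinear convergence theorem. Curvature enters their method through a single estimate of the Hessian of the Lagrangian. The feature they single out is that the second order correction of Mayne and Polak [2] is applied to the objectives as well as to the constraints. The objectives are therefore evaluated a second time in each iteration, without gradients.

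In [1] this evaluation serves to get the unit step accepted. Since it costs a simulation, one would like to know whether it gives speed that no method could obtain without it, and whether further corrections give more. For nonsingular systems of equations, $s$ extra evaluations raise the order of Newton's method to $s+2$ [3]. However, [1] only requires the active objective gradients and the active constraint gradients to be independent *separately*. Under this assumption the gain is of a different kind.

Let $E_s(N,l)$ be the smallest worst-case relative error after $N$ iterations with $s$ corrections each. It is taken over deterministic methods and over the strongly convex problems defined in section 2. For large $l$ and $\ln l\le N\le\sqrt l$, we prove that

$$\Big(\frac{c\ln l}{N}\Big)^{a_sN}\le E_s(N,l)\le\Big(\frac{C\ln l}{N}\Big)^{a_sN},\qquad a_s=\frac12-\frac1{2^{s+2}}, \tag{1}$$

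where $c$ and $C$ depend only on $s$ and the condition number. As $N/\ln l\to\infty$ in this range, one correction multiplies the number of guaranteed digits by $3/2$, two corrections by $7/4$, and $s$ corrections by $2-2^{-s}$.

The exponent is unchanged if the constraints are evaluated freely, or if a bounded number of weighted sums of the objectives is disclosed in every iteration. In this sense the individual objective values are essential, as [1] maintains. We also show that an arbitrary budget of function values cannot take the exponent beyond $1/2$, provided the dimension is large enough and the multipliers are submitted with each gradient request.

Earlier fast rates for degenerate problems do not address this question. Stabilized SQP [4, 5] converges quadratically without linear independence, but in a primal-dual neighborhood that depends on the problem. The quadratic rate of the recent method [6] is likewise eventual. The method of Polak, Mayne and Higgins [7] needs all $l$ Hessians, and first order methods [8] have linear guarantees. The lower bounds of Arjevani and Shamir [9] for sums, and of Carmon, Jambulapati, Jin and Sidford [10] for maxima, concern queries that reveal one component at a time. For a single objective, the local lower bound is only of order $\ln\ln(1/\epsilon)$ [11]. We know of no published lower bound that measures the effect of corrections in $(P)$.

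Several tools are borrowed. The lower bounds use the resisting oracle of Nemirovski and Yudin [12] and a vertex argument in the style of Beck and Fiala [13]. The algorithm draws on exponential multiplier updates [14] and the mirror-prox method [15]. Turning a bounded potential into a superlinear rate by the arithmetic-geometric mean inequality is familiar from quasi-Newton theory [16].

Section 2 defines the methods considered and states the algorithm. Section 3 proves the lower bounds and section 4 the matching upper bound. Section 5 concludes.

## 2. The Methods.

Write $F=(f_1,\dots,f_l)^T$ and $L(x,\lambda)=\lambda^TF(x)$. Let $x^*$ be the solution of $(P)$ and $f^*=f(x^*)$. Throughout, $S=s+1$ and $\kappa>1$ is fixed.

The class $\mathcal P(l,\kappa)$ consists of the problems $(P)$, in any dimension $n$, with a starting point $x_0\in X\setminus\{x^*\}$, such that

- $X$ is closed and convex;
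- $I\preceq\nabla^2f_i\preceq\kappa I$ on $\mathbb R^n$ for all $i$;
- the Hessians have a common Lipschitz constant $M$ with $M|x_0-x^*|\le1$.

For quadratic objectives the last condition holds automatically.

A *method with $s$ corrections* is a deterministic procedure that knows $n,l,\kappa,X,x_0$ and $N$. It works in rounds $t=0,\dots,SN-1$, with $S$ rounds to an iteration. Each round has two parts.

(a) The method submits a point and receives the value of $F$. If $S$ divides $t$, it also receives all the gradients $\nabla f_i$ there.

(b) It then submits a weight vector $\lambda\in\mathbb R^l$ and receives $\nabla_{xx}L(\cdot,\lambda)$ at a point of its choice.

Finally it outputs a point $\hat x$. Computation and memory are free, and (0) is not imposed. We set

$$E_s(N,l)=\inf_{\text{methods}}\ \sup_{\mathcal P(l,\kappa)}\ \frac{|\hat x-x^*|}{|x_0-x^*|}.$$

An iteration of [1] in which the unit step is accepted fits this scheme with $s=1$.

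The lower bound covers more powerful procedures. A *$J$-fold* method may submit $J$ points at once in (a). In (b) it may submit $J$ weight vectors in succession, and for each it receives the *entire function* $L(\cdot,\lambda)$.

The algorithm that attains (1) uses the gradient mapping [8] and the associated error estimate:

$$G(x)=\arg\min_{z\in X}\Big\{\max_i\{f_i(x)+\langle\nabla f_i(x),z-x\rangle\}+\frac\kappa2|z-x|^2\Big\},\qquad R(x)=2\kappa|G(x)-x|.$$

It maintains a base point $x$, weights $\lambda$, a matrix $H$ and a current design $\hat x$.

**Algorithm B.**

*Parameters.* $s\ge0$, $N\ge\ln l$, $w=(\ln l/N)^{1/2}$, $N_0=\lceil2\kappa\ln(4\kappa/w)\rceil$.

*Data.* $x_0\in X$.

*Step 0. Initialization.* Starting from $x=x_0$, replace $x$ by $G(x)$ a total of $\min(N,N_0)$ times, keeping $\hat x=x$. If $N\le N_0$, stop. Otherwise evaluate $F$ and the gradients at $x$, and set $\lambda=(1/l,\dots,1/l)$ and $H=\nabla_{xx}L(x,\lambda)$.

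*Step 1. New design.* Set $R=R(x)$. If $|\hat x-x|\ge(1+\sqrt\kappa)R$, set $\hat x=G(x)$. Stop if $R=0$ or if the gradients have been evaluated $N$ times.

*Step 2. Step and corrections.* Set $z_0=x$. For $j=0,\dots,s$, do the following.

i) Set $\tau_j=4\kappa^2R^2w^{-2^{-j}}$ and $\tilde f_i(z)=f_i(z_j)+\langle\nabla f_i(x),z-z_j\rangle$.

ii) Let $z_{j+1}$ solve

$$\min\Big\{\tau_j\ln\sum_i\lambda_i\exp(\tilde f_i(z)/\tau_j)+\tfrac12(z-x)^TH(z-x)\ :\ z\in X,\ |z-x|\le R\Big\}.$$

iii) Evaluate $F(z_{j+1})$. Let $\lambda^j$ be the probability vector with entries proportional to $\lambda_i\exp(f_i(z_{j+1})/\tau_j)$.

*Step 3. Updates.* Evaluate the gradients at $z_S$. Replace $\lambda$ by $(\lambda^0+\dots+\lambda^s)/S$, and then $H$ by $\nabla_{xx}L(z_S,\lambda)$. If $R(z_S)\le R$, set $x=z_S$. Go back to step 1. ∎

Only values are needed at $z_1,\dots,z_s$, so this is a method with $s$ corrections. As in [1], a correction combines new values with old gradients. There are two main differences.

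(1) The maximum in the subproblem is smoothed around the current weights, so that no active set has to be identified.

(2) The smoothing is reduced from one correction to the next, by taking the square root of $\tau_j/(4\kappa^2R^2)$. The same square root recursion governs the hard problems below.

## 3. Lower bounds.

Put $h=(\kappa+1)/2$, $\theta=(\kappa-1)/(8(\kappa+1))$ and $\Lambda=\min\{1,\ln l/N\}$.

Call a problem in $\mathcal P(l,\kappa)$ *admissible* if its objectives are quadratic, its constraints are $l$ nonnegativity bounds, and the following hold.

(i) At every feasible point the objective gradients are linearly independent, and so are the constraint gradients.

(ii) All objectives and constraints are active at $x^*$, and some Kuhn-Tucker multiplier vector is strictly positive.

(iii) Let $Z^*$ be the space of directions along which, at $x^*$, all constraints have zero derivative and all objectives have equal derivatives. On $Z^*$, the quadratic form of the Hessian of the Lagrangian is $h|\cdot|^2$.

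These conditions include all the assumptions that [1] places on the problem. By (iii), the projected Hessian that the matrices of [1] are assumed to approach is even known in advance.

The first lemma lets us hide terms from the Lagrangians requested by a method, while prescribing their weight in the Lagrangian at the solution.

**Lemma 1.** *Let $0<\omega\le1/4$ and $4(2K+1)\exp(4\omega^2K)\le n_0$. Consider a game with at most $K$ stages. At stage $j$, an opponent presents at most $K$ homogeneous linear equations on $\mathbb R^{n_0}$. We choose a solution $v_j\in[-1,1]^{n_0}$, and the opponent then names $\gamma_j\in[-\omega,\omega]$. We can play so that $\mathbf 1,v_1,v_2,\dots$ are linearly independent and some strictly positive probability vector $\pi$ satisfies $\pi^Tv_j=\gamma_j$ for all $j$.*

*Proof.* Start with $\pi$ uniform. Suppose that before stage $j$ the vector $\pi$ is a positive probability vector, meets the earlier targets, and satisfies $|\pi|^2\le(1+4\omega^2)^{j-1}/n_0$. Add to the opponent's equations

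$$\sum_i\pi_iv_i=0,\qquad\sum_i\pi_i^2v_i=0,\qquad\sum_i\pi_i(v_k)_iv_i=0\quad(k<j).$$

The solutions in the cube form a polytope containing $0$. Let $v=v_j$ be one of its vertices.

There are at most $2K+1$ equations, so at most $2K+1$ entries of $v$ differ from $\pm1$. Their total $\pi$-weight is at most $\sqrt{2K+1}\,|\pi|\le1/2$. Hence $\sigma=\sum_i\pi_iv_i^2\ge1/2$. In the inner product weighted by $\pi$, the vector $v$ is nonzero and orthogonal to $\mathbf 1,v_1,\dots,v_{j-1}$. This gives independence.

Replace $\pi_i$ by $\pi_i(1+\gamma_jv_i/\sigma)$. The new vector is positive, has sum one, meets the earlier targets, and meets $\gamma_j$. By the second added equation, its squared norm is at most $(1+4\omega^2)|\pi|^2$. ∎

We now describe the hard problems for $J$-fold methods with $s$ corrections. Let $1\le N\le\sqrt l$ and set

$$T=SN,\quad D=2S,\quad d=2JD,\quad \omega^2=\frac{\Lambda}{32JS},\quad w=\frac{\theta\omega}{2Dd\,3^S},\quad\rho=w^{1-2^{-S}},\quad\alpha=\frac{\rho^2}{w}\le1 .$$

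This $w$ is local to the present section. Let $n_0=\lfloor l/(Dd)\rfloor$ and $K=J(T+1)\le2JSN$. Then $\exp(4\omega^2K)\le l^{1/4}$, so Lemma 1 applies once $l$ exceeds a number depending only on $s$ and $J$.

Fix $\delta>0$. Define a decreasing sequence $(r_j)_{j\in\mathbb Z}$ by

$$r_{kS+1+i}=\delta\rho^kw^{1-2^{-i}}\qquad(k\in\mathbb Z,\ 0\le i\le S).$$

The two definitions of each $r_{kS+1}$ agree. Let $b(j)$ be the largest integer below $j$ that is congruent to $1$ modulo $S$. Substitution gives

$$\alpha\,r_{j-D}\,r_j=r_{b(j)}\,r_{j-1}=r_j^2/w. \tag{2}$$

The variables are $x=(u,y)$, with $u\in\mathbb R^{(T+1)(d+J)}$ and $y\in\mathbb R^l$. In $\{1,\dots,l\}$ fix $Dd$ disjoint groups of size $n_0$, labelled by the pairs $(j\bmod D,\,a)$ with $1\le a\le d$. For $j=1,\dots,T+1$ we shall choose

- a matrix $U_j$ with $d$ columns, the columns of all the $U_j$ together being orthonormal;
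- a unit vector $p_j\in\mathbb R^d$;
- a matrix $V_j\in[-1,1]^{l\times d}$ whose column $a$ is supported in the group $(j\bmod D,\,a)$.

Put $\xi_j(u)=p_j^TU_j^Tu$ for $j\ge1$, and $\xi_j\equiv r_j$ for $j\le0$. Define

$$Q_j(u)=\alpha\,\xi_{j-D}(u)\,U_j^Tu-\xi_{b(j)}(u)\,\xi_{j-1}(u)\,p_j,$$

$$F(u,y)=h\Big(\tfrac12(|u|^2+|y|^2)\mathbf 1+y+\theta\sum_{j=1}^{T+1}V_jQ_j(u)\Big),\qquad X=\{y\ge0\},\qquad x_0=0. \tag{3}$$

The intended solution is $u^*=\sum_jr_jU_jp_j$, $y^*=0$. The next lemma determines the weights that will make it stationary. Let $q_j(\xi)=\alpha\xi_{j-D}\xi_j-\xi_{b(j)}\xi_{j-1}$, a polynomial in $\xi_1,\dots,\xi_{T+1}$.

**Lemma 2.** *The system*

$$r_k+\theta\sum_{j=1}^{T+1}m_j\,\partial_kq_j(r)=0\qquad(k=1,\dots,T+1) \tag{4}$$

*has a unique solution, and $|m_j|\le3^Sw/\theta$.*

*Proof.* By (2), $r_k\partial_kq_j(r)=c_{jk}r_j^2/w$, where $c_{jj}=1$, $c_{jk}=0$ for $k>j$, and $|c_{jk}|\le2$. In the unknowns $\eta_j=-\theta m_jr_j^2/w$, the system is triangular:

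$$\eta_k=r_k^2-\sum_{j>k}c_{jk}\eta_j.$$

The sums $Y_k=\sum_{j\ge k}|\eta_j|$ satisfy $Y_k\le r_k^2+3Y_{k+1}$. Since $r_{j+S}^2\le wr_j^2$ and $3^Sw\le1/2$,

$$|\eta_k|\le\sum_{j\ge k}3^{j-k}r_j^2\le r_k^2\,\frac{3^S}{2}\sum_{i\ge0}(3^Sw)^i\le3^Sr_k^2.\qquad∎$$

The numbers $m_j$ do not depend on $U_j,V_j,p_j$. The following lemma is the key step. It shows that a method discovers only one vector $p_j$ per round.

**Lemma 3.** *For any $J$-fold method with $s$ corrections, $U_j,V_j,p_j$ can be chosen so that*

*i) the output $\hat x=(\hat u,\hat y)$ on problem (3) satisfies $\xi_{T+1}(\hat u)=0$;*

*ii) $\mathbf 1$ and the columns of the $V_j$ are linearly independent;*

*iii) some strictly positive probability vector $\lambda^*$ satisfies $V_j^T\lambda^*=m_jp_j$ for all $j$.*

*Proof.* The dependence of $F$ on $y$ is fixed, so we identify a point with its $u$-part. Regard the output as a point submitted in round $T$.

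Choose $U_j,V_j$ for $j<D$ at the outset. In round $t$, just after the points have been submitted, make the following choices.

- Choose $p_{t+1}$ orthogonal to $U_{t+1}^Tu$ and $V_{t+1}^T\lambda$, for all points $u$ and weights $\lambda$ submitted so far.
- If $t+D\le T+1$, choose $U_{t+D}$ orthogonal to the earlier $U_j$ and to all points submitted so far. Choose $V_{t+D}$ orthogonal to all weights submitted so far.

In the first choice, only submissions made after $U_{t+1},V_{t+1}$ were fixed impose a condition. There are at most $2J(D-1)<d$ of these, so $p_{t+1}$ exists. The dimension of $u$ leaves room for $U_{t+D}$.

All columns of the $V_j$ are produced by playing the game of Lemma 1 separately in each group. The opponent's equations express orthogonality to the weights. The target for column $a$ of $V_j$ is $(l/n_0)m_j(p_j)_a$. By Lemma 2, its modulus is at most $2Dd\,3^Sw/\theta=\omega$. This target is known in round $j-1$, and the next column in the same group is not chosen until round $j$. The order of the game is therefore respected.

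Let $\lambda^*$ equal $(n_0/l)\pi$ on each group, with $\pi$ the final vector of that group's game. Let it equal $1/l$ on the remaining indices. Then ii) and iii) follow from Lemma 1.

It remains to check that the answers in round $t$ do not depend on later choices. Whatever those choices are, a point $u$ and a weight vector $\lambda$ of round $t$ satisfy

$$\xi_j(u)=0\quad(j\ge t+1),\qquad U_j^Tu=0\quad(j\ge t+D),$$

$$\lambda^TV_jp_j=0\quad(j\ge t+2),\qquad\lambda^TV_j=0\quad(j>t+D).$$

Write $V_jQ_j=A_j-B_j$, where

$$A_j=\alpha\,\xi_{j-D}\,V_jU_j^Tu,\qquad B_j=\xi_{b(j)}\,\xi_{j-1}\,V_jp_j.$$

For $j\le t+D$, the function $A_j$ has already been fixed. For $j>t+D$, both $\xi_{j-D}$ and $U_j^Tu$ vanish at the submitted points, so the value and the Jacobian of $A_j$ vanish there. Moreover $\lambda^TA_j\equiv0$.

For $j\le t+1$, the function $B_j$ has already been fixed. For $j\ge t+2$, its value vanishes at the submitted points because $\xi_{j-1}$ does, and $\lambda^TB_j\equiv0$. Its Jacobian is requested only when $S$ divides $t$. In that case $t+1$ is congruent to $1$ modulo $S$ and is below $j$, so $b(j)\ge t+1$. Both factors of $B_j$ then vanish, and so does its Jacobian.

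All answers can thus be given when they are requested, and they agree with the final problem. The choice of $p_{T+1}$ yields i). ∎

**Theorem 4.** *Given $\kappa>1$, $s\ge0$ and $J\ge1$, there are $c>0$ and $l_0$ with the following property. Let $l\ge l_0$ and $1\le N\le\sqrt l$. For every $J$-fold method with $s$ corrections, there is an admissible problem of dimension $l+O_{s,J}(N)$ on which*

$$|\hat x-x^*|\ge(c\Lambda)^{a_sN}|x_0-x^*|.$$

*The distance $|x_0-x^*|$ may be any positive number prescribed in advance.*

*Proof.* Take problem (3) with the choices of Lemma 3.

We first bound the Hessians. The homogeneous quadratic part of any entry of $Q_j$ has modulus at most $2\sum_k|U_k^Tu|^2$, the sum being over $\max(1,j-D)\le k\le j$. A given objective involves at most one entry of each $Q_j$, and only for $j$ in one residue class modulo $D$. Each $k$ lies in at most two of the corresponding ranges. The homogeneous quadratic part of an entry of $\theta\sum_jV_jQ_j$ is therefore bounded by $4\theta|u|^2$. Hence

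$$I=h(1-8\theta)I\preceq\nabla^2f_i\preceq h(1+8\theta)I=\kappa I.$$

Next we identify the solution. By (2), $Q_j(u^*)=0$ for all $j$, so all objectives agree at $(u^*,0)$. By Lemma 3 iii),

$$L(x,\lambda^*)=h\Big(\tfrac12|u|^2+\tfrac12|y|^2+y^T\lambda^*+\theta\sum_jm_jq_j(\xi(u))\Big).$$

At $(u^*,0)$, the $u$-gradient of this function vanishes by (4), and its $y$-gradient is $h\lambda^*>0$. Thus $x^*=(u^*,0)$, and condition (ii) holds with constraint multipliers $h\lambda^*$.

The $y$-parts of the objective gradients form the matrix $h(I+y\mathbf 1^T)$, which is nonsingular for $y\ge0$. This gives (i).

A direction in $Z^*$ has the form $(v,0)$, with $\sum_jV_jQ_j'(u^*)v$ a multiple of $\mathbf 1$. By Lemma 3 ii), every $Q_j'(u^*)v$ is zero. This vector equals $\alpha r_{j-D}U_j^Tv$ plus terms linear in the $U_k^Tv$ with $k<j$. By induction, $U_j^Tv=0$ for all $j$, which gives (iii).

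Finally, $|\hat x-x^*|\ge r_{T+1}=\delta\rho^N$ by Lemma 3 i), while

$$|x_0-x^*|^2=\sum_{j=1}^{T+1}r_j^2\le\frac{S\delta^2}{1-\rho^2}\le2S\delta^2.$$

Here $\rho^N=(w^2)^{a_sN}$, and $w^2/\Lambda$ depends only on $\kappa,s,J$. Since $a_sN\ge1/4$, the factor $(2S)^{-1/2}$ can be absorbed into $c$. The initial distance is a multiple of $\delta$ that does not depend on the method, so it can be prescribed. ∎

With $s=0$, the theorem shows that knowledge of the constraints and of $J$ Lagrangians per iteration leaves the exponent at $1/4$.

The constant in Theorem 4 depends on $s$. The next result is uniform in the number of function values, and so covers long line searches as well.

**Theorem 5.** *There are $c>0$, depending only on $\kappa$, and an absolute constant $l_0$ with the following property. Let $l\ge l_0$, $1\le N\le\sqrt l$ and $K'\ge0$. Suppose that a deterministic method submits $N$ pairs $(x,\lambda)$, receiving for each $F(x)$, all gradients at $x$, and $L(\cdot,\lambda)$. Suppose that it also evaluates $F$ at no more than $K'$ other points, at times of its choice. Then, on some admissible problem of dimension $l+K'+2N+2$,*

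$$|\hat x-x^*|\ge(c\Lambda)^{N/2}|x_0-x^*|.$$

*Proof.* Now let $\omega^2=\Lambda/32$, $w=\theta\omega/2$ and $r_j=\delta w^j$. Replace the sum in (3) by

$$\sum_{j=1}^{N+1}v_j\,\xi_{j-1}(\xi_j-w\xi_{j-1}),\qquad\xi_0\equiv\delta,\quad\xi_j=U_j^Tu,$$

where the $U_j$ are orthonormal vectors. Define $m_{N+2}=0$ and $m_j=-w/\theta+w^2m_{j+1}$, so that $|m_j|\le\omega$. The vectors $v_j$ come from Lemma 1 with $n_0=l$, $K=N+1$ and targets $m_j$. The lemma applies for large $l$, since $\exp(4\omega^2K)\le l^{1/4}$.

Choose $v_1$ at the outset. When pair number $k=0,\dots,N-1$ is submitted, choose $U_{k+1}$ orthogonal to all points so far, and $v_{k+2}$ orthogonal to all weights so far. Choose $U_{N+1}$ orthogonal to all points and to the output.

For pair $k$, the terms $j\le k+1$ are fixed. The other terms vanish to first order at the point and are annihilated by the weights. At a value request made after pair $k$ and before the next pair, $\xi_j=0$ for $j\ge k+2$. Term $k+2$ then has the known value $-w\xi_{k+1}^2v_{k+2}$, and later terms vanish. The same holds before the first pair, with $k=-1$. All answers are therefore consistent with the final problem.

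Every term of the sum vanishes at $u^*=\sum_jr_jU_j$. With $\lambda^*=\pi$, the derivative of $L/h$ along $U_j$ at $u^*$ is

$$r_j(1+\theta m_j/w-\theta wm_{j+1})=0.$$

The homogeneous quadratic part of each entry of the sum is bounded by $2|u|^2$. The derivative of $\xi_{j-1}(\xi_j-w\xi_{j-1})$ at $u^*$ is $r_{j-1}U_j^T$, plus a multiple of $U_{j-1}^T$ when $j>1$. These facts give $x^*=(u^*,0)$ and admissibility exactly as in Theorem 4.

Finally, $|\hat x-x^*|\ge r_{N+1}$ and $|x_0-x^*|\le\sqrt2\,r_1$. The relative error is at least $w^N/\sqrt2$. ∎

## 4. Convergence analysis.

We now analyze Algorithm B on an arbitrary problem in $\mathcal P(l,\kappa)$ with $l\ge2$. No linear independence or strict complementarity is assumed. Here again $w=(\ln l/N)^{1/2}\le1$.

Write $e(x)=|x-x^*|$. By the optimality conditions and strong convexity, there is a probability vector $\lambda^*$ such that

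$$f(z)\ge L(z,\lambda^*)\ge f^*+\tfrac12e(z)^2\qquad(z\in X). \tag{5}$$

We begin with standard properties of $G$ [8].

**Lemma 6.** *For $x\in X$ we have $f(G(x))\le f(x)$, and*

$$f(G(x))-f^*\le\tfrac\kappa2e(x)^2,\qquad e(G(x))\le\big(1-\tfrac1{2\kappa}\big)e(x),\qquad e(x)\le R(x)\le4\kappa\,e(x).$$

*Proof.* The function minimized by $G(x)$ is $\kappa$-strongly convex, majorizes $f$, and equals $f$ at $x$. This gives descent. Its value at $x^*$ is at most $f^*+\frac{\kappa-1}2e(x)^2$. Therefore

$$f(G(x))-f^*+\tfrac\kappa2e(G(x))^2\le\tfrac{\kappa-1}2e(x)^2 .$$

The first two bounds follow, and the third follows from the second by the triangle inequality. ∎

Let $\mathrm{KL}$ denote relative entropy, and put $\Phi(\lambda)=\mathrm{KL}(\lambda^*\|\lambda)$. This function is convex and nonnegative, and is at most $\ln l$ at the uniform weights. The next lemma shows that an iteration can be slow only if it reduces $\Phi$.

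**Lemma 7.** *Let a pass through steps 2 and 3 take $(x,\lambda)$ to $(x_+,\lambda_+)$, and suppose that $R=R(x)>0$ satisfies $MR\le w$. Then*

$$R(x_+)^2\le256\,\kappa^4S\,w^{-2^{-s}}\big(\Phi(\lambda)-\Phi(\lambda_+)+2w^2\big)R^2.$$

*Proof.* Fix $j$. Write $z=z_{j+1}$, $\tau=\tau_j$, $e_j=e(z_j)$ and $\Delta_j=\Phi(\lambda)-\Phi(\lambda^j)$. Let $\nu$ be the probability vector proportional to $\lambda_i\exp(\tilde f_i(z)/\tau)$, and let $\sigma=\|\nu-\lambda\|_1$.

Both $z$ and $z_j$ lie within $R$ of $x$. The errors $\zeta_i=f_i(z)-\tilde f_i(z)$ therefore satisfy

$$|\zeta_i|\le\kappa R|z-z_j|\le\kappa R(e_j+e_{j+1}).$$

The definitions of $\lambda^j$ and $\nu$ give

$$\Delta_j=\frac{L(z,\lambda^*)}{\tau}-\ln\sum_i\lambda_i\exp\frac{f_i(z)}\tau,$$

$$\ln\sum_i\lambda_i\exp\frac{f_i(z)}\tau=\frac1\tau\sum_i\nu_i\tilde f_i(z)-\mathrm{KL}(\nu\|\lambda)+\ln\sum_i\nu_i\exp\frac{\zeta_i}\tau.$$

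By Hoeffding's lemma, the last term is at most $\nu^T\zeta/\tau+\|\zeta\|_\infty^2/(2\tau^2)$. By Pinsker's inequality, $\mathrm{KL}(\nu\|\lambda)\ge\sigma^2/2$. Hence

$$\tau\Delta_j\ge L(z,\lambda^*)-L(z,\nu)+\frac{\tau\sigma^2}2-\frac{\kappa^2R^2}\tau(e_j^2+e_{j+1}^2). \tag{6}$$

Since $e(x)\le R$, the point $x^*$ is feasible for the subproblem in step 2. Optimality of $z$ gives

$$\langle\nabla_xL(x,\nu)+H(z-x),\,x^*-z\rangle\ge0.$$

The matrix $H$ is the Hessian of $L(\cdot,\lambda)$ at a point within $R$ of $x$. Indeed, that point is either $x$ itself or a rejected point $z_S$, and a rejection leaves $x$ and $R$ unchanged. Consequently

$$g=\nabla_xL(z,\nu)-\nabla_xL(x,\nu)-H(z-x)$$

satisfies $|g|\le(\kappa\sigma+2MR)R$. Strong convexity of $L(\cdot,\nu)$ now yields

$$f^*\ge L(x^*,\nu)\ge L(z,\nu)-|g|e_{j+1}+\tfrac12e_{j+1}^2.$$

Combining this with (5), we obtain

$$L(z,\lambda^*)-L(z,\nu)\ge e_{j+1}^2-|g|e_{j+1}\ge\tfrac12e_{j+1}^2-\kappa^2\sigma^2R^2-4M^2R^4. \tag{7}$$

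Substitute (7) into (6), divide by $\tau$, and use $\tau\ge4\kappa^2R^2$. The terms in $\sigma^2$ have a nonnegative sum and may be dropped, leaving

$$\frac{e_{j+1}^2}{4\tau_j}\le\Delta_j+\frac{\kappa^2R^2e_j^2}{\tau_j^2}+M^2R^2.$$

With $\tau_{-1}=4\kappa^2R^2w^{-2}$, we have $\tau_j^2=4\kappa^2R^2\tau_{j-1}$ for all $j\ge0$. Thus

$$\frac{e_{j+1}^2}{4\tau_j}-\frac{e_j^2}{4\tau_{j-1}}\le\Delta_j+w^2.$$

Sum over $j=0,\dots,s$. Convexity of $\Phi$ gives $\sum_j\Delta_j\le S(\Phi(\lambda)-\Phi(\lambda_+))$, and $e_0\le R$ gives $e_0^2/(4\tau_{-1})\le w^2$. Therefore

$$e_S^2\le4\tau_sS\big(\Phi(\lambda)-\Phi(\lambda_+)+2w^2\big).$$

Since $R(x_+)\le R(z_S)\le4\kappa e_S$, the lemma follows. ∎

**Theorem 8.** *Let $l\ge2$ and $N\ge\ln l$. On every problem in $\mathcal P(l,\kappa)$, Algorithm B evaluates the objectives only at feasible points, and its successive designs satisfy (0). The last design satisfies*

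$$|\hat x-x^*|\le\Big(\frac{C\ln l}N\Big)^{a_sN}|x_0-x^*|,$$

*where $C$ depends only on $\kappa$ and $s$.*

*Proof.* Feasibility holds by construction, and step 0 gives descent by Lemma 6. If step 1 replaces $\hat x$, the old design has $e(\hat x)\ge\sqrt\kappa R$. By (5) and Lemma 6,

$$f(\hat x)-f^*\ge\tfrac\kappa2R^2\ge f(G(x))-f^*.$$

This proves (0). Whether or not the design is replaced, $e(\hat x)\le(2+\sqrt\kappa)R$ after step 1. In particular, a stop with $R=0$ returns $x^*$, and we exclude this case.

The algorithm then makes $k=\max\{0,N-N_0-1\}$ passes through steps 2 and 3. If $N>N_0$, Lemma 6 shows that the first value of $R$ satisfies

$$R_0\le4\kappa\exp(-N_0/(2\kappa))\,e(x_0)\le w\,e(x_0).$$

Since $R$ never increases and $Me(x_0)\le1$, Lemma 7 applies to every pass. The factors $\Phi(\lambda)-\Phi(\lambda_+)+2w^2$ are nonnegative by that lemma. Their sum is at most $\ln l+2kw^2\le3Nw^2$. For $k\ge1$, the arithmetic-geometric mean inequality bounds the last value $R_k$ by

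$$\frac{R_k^2}{R_0^2}\le\Big(768\,\kappa^4S\,w^{2-2^{-s}}\,\frac Nk\Big)^k.$$

We have $(N/k)^k\le\exp N$ and $2-2^{-s}=4a_s$. Hence, for some $C_1=C_1(\kappa,s)$,

$$e(\hat x)\le C_1^N\,w^{2a_sk}\,e(x_0).$$

This also holds when $k=0$, since then $e(\hat x)\le(2+\sqrt\kappa)e(x_0)$.

Finally, $1/w\le\sqrt{2N}$, so

$$w^{-2a_s(N-k)}\le w^{-(N_0+1)}=\exp\big(O_\kappa(\ln^2(2N))\big)\le C_2^N$$

with $C_2=C_2(\kappa)$. Since $w^2=\ln l/N$, the result follows with $C=(C_1C_2)^{1/a_s}$. ∎

Theorems 4 and 8 together give the announced rate.

**Theorem 9.** *For every $\kappa>1$ and $s\ge0$, there are $c,C>0$ and $l_0$ such that (1) holds whenever $l\ge l_0$ and $\ln l\le N\le\sqrt l$.* ∎

Algorithm B also fits the setting of Theorem 5 if it evaluates $F(z_S)$ once before requesting the gradients there. Since $a_s\to1/2$, the exponent $1/2$ in that theorem cannot be lowered.

## 5. Conclusion.

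The auxiliary evaluation of the objectives was introduced in [1] to secure a unit step. On strongly convex problems with many objectives, it also raises the best worst-case exponent from $1/4$ to $3/8$. Each further correction closes half of the remaining gap to $1/2$. When the feasible set is convex and known, requiring feasibility and descent does not change these exponents.

The lower bounds concern deterministic methods. The hard problem depends on the method and on $N$, has more than $l$ variables, and has objective and constraint gradients that are separately but not jointly independent. There is thus no conflict with asymptotic quadratic convergence on a fixed problem. Algorithm B needs $\kappa$ and $N$ in advance, and its subproblems are convex but not quadratic programs.

Some upper limit on $N$ is necessary, since $l$ Hessian requests and one gradient request reveal a quadratic problem completely. The range $\sqrt l<N<l$ and the case of randomized methods are not settled here.
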